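# Dominant-strategy Peer-grading and the Price of Competition on Finite Grade Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurate peer-grading can be when graders want their peers to do badly and may misreport in any way. In our model, grades come from a finite scale, papers are anonymous, and under-graded students obtain a regrade. Signals are costless, conditionally independent, and have monotone likelihood ratios. We propose a mechanism, `PERC`, that uses staff-graded probes of every grade and is told nothing about the graders' abilities. Under `PERC`, honest reporting is an ex-post dominant strategy for every competitive utility, even with no reward for grading.

We measure loss by the probability of a wrong final grade plus the cost of regrading. The first best is the loss of a planner who sees the signals and knows their distributions. For pass/fail grading, the loss of `PERC` is at most $4/3$ times the first best, plus a term that vanishes as the number of probes grows. No mechanism that grades from peer reports and has these incentives can improve on $4/3$. On every finite scale, and for any fixed mix of grader abilities, `PERC` attains the first-best error exponent as the numbers of graders and probes grow.

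## 1 Introduction

Peer-grading asks students to evaluate the people they compete with. A student who is ranked against her classmates gains when their grades fall. She therefore has a reason both to distort what she sees and to look less carefully.

Chakraborty, Jindal and Nath (2024) turned this into a design problem. Their mechanism, `PEQA`, hides staff-graded *probes* among each grader's papers and lets students request regrades. They study graders with linear utilities who choose a constant bias and a noise level. Their uniqueness theorem says that a weighted average which rewards precision must weight reports by inverse standard deviations, although inverse variances are statistically best.

This leaves two questions. First, a competitive grader can do more than add a constant. She can mark down only the strongest papers, compress her scale, or choose each report after reading her whole pile. Can honesty be dominant against *all* such strategies? Second, how much accuracy must *any* mechanism give up because its graders compete?

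We study both questions for a finite grade scale and anonymous papers. Signals are costless, conditionally independent, and have monotone likelihood ratios. We propose **P**eer **E**valuation with **R**ank **C**alibration (`PERC`) and show that (Theorem 1):

- Honest reporting is an ex-post dominant strategy among all reporting strategies. This holds for every utility that is increasing in the grader's own scores and decreasing in those of others. No grading performance score is needed.
- Bias is irrelevant, and more reliable signals never lower a grader's utility.

In Section 6, we compare `PERC` with a first-best planner who sees all signals and knows every grader's ability. The loss is the probability of a wrong final grade plus the expected cost of regrading.

- For pass/fail grading, `PERC` is within a factor $4/3$ of the first best, up to an additive term that vanishes as the number of probes grows. On longer scales, our bound has an extra factor that depends on the prior (Theorem 2). For Gaussian graders and many probes, this extra factor tends to one as total reliability grows (Corollary 1).
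- On every finite scale, and for a fixed mix of abilities, the loss has the first-best exponential rate in the number of graders. The number of probes must grow, but may do so arbitrarily slowly (Theorem 3).
- No incentive-compatible mechanism that grades from peer reports can guarantee a factor below $4/3$, however many probes it uses. With three grades, no constant works for all priors and regrading costs (Theorem 4).

How does `PERC` work? It uses only the order in which a grader places her papers. To decide whether a paper deserves grade $s$, it looks at the paper's rank among probes of grade $s-1$. A second set of probes shows how well this grader separates $s$ from $s-1$, and converts her rank into an estimated likelihood ratio. The ratios of all graders are multiplied. Grade $s$ is then approved with a probability that is *concave* in the product. Regrading removes any gain from under-grading a rival, and concavity makes better grading reduce the chance that a rival is over-graded.

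### 1.1 Related Work

Three strands of research are close to ours. The first rewards graders for good reports. Peer-prediction compares reports with each other (Miller et al., 2005; Kong and Schoenebeck, 2019). Spot-checking compares them with staff grades and can make honesty dominant (Gao et al., 2016; Zarkoob et al., 2019). In these models a grader has no stake in the grades she helps to assign. Chakraborty et al. (2024) introduce that stake, and we take from them the probes, the regrading assumption and the ex-post form of the desiderata. Our strategies and utilities are more general than theirs. Their scores are real numbers, whereas our scale is finite.

The second strand elicits information without payments. Impartial selection prevents an agent's report from affecting her own selection (Alon et al., 2011; Holzman and Moulin, 2013), and Niemeyer and Preusser (2024) study optimal allocation with such peer information. Quotas and rankings can discipline a biased agent (Jackson and Sonnenschein, 2007; Frankel, 2014). Closest in technique is the Isotonic Mechanism of Su (2021). There, an owner with convex utility ranks her items truthfully because doing so spreads out their isotonic scores. We use a similar majorization step. In our setting the mechanism supplies the curvature, so the utility needs none, and the question is what that curvature costs.

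The third strand supplies our statistical tools. Ranks among exchangeable examples are the basis of conformal prediction (Vovk et al., 2005), and can be converted into multiplicative evidence (Vovk and Wang, 2021). Our conversion is a conservative version of the ROC convex hull (Provost and Fawcett, 2001). That information lowers the mean of a concave function of the likelihood ratio goes back to Blackwell (1953). Lemma 1 is a standard exchange argument (see Hollander et al., 1977). Our contribution is a mechanism with exact dominance at a finite number of probes, together with the upper and lower bounds on its loss.

## 2 Peer-grading Mechanism

### 2.1 Definition

Each student $j\in N$ writes a paper with true grade $y_j\in\{1,\dots,L\}$, where $L\ge2$. A *probe* is a paper whose true grade the staff knows. We assume that probes of every grade are available. Each non-probe paper $j$ has a set $G(j)$ of $k$ graders. Grader $i$ receives a *pile* consisting of some probes and a set $NP_i$ of non-probes. Nobody receives her own paper.

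From the reports, the mechanism computes a grade $r_j$ for each paper and a performance score $t_i$ for each grader. It may randomize. Probes receive their true grades.

### 2.2 Model of the True and Reported Scores

Grader $i$ has a *signal structure* $f_i=(f_{i,1},\dots,f_{i,L})$. These are densities on $\mathbb R$ with respect to a common measure, so discrete signals are allowed. A paper of grade $y$ gives her a signal drawn from $f_{i,y}$. Given the true grades, signals are independent across papers and graders. The mechanism does not know the structures.

**Assumption 1 (Monotone likelihood ratios).** For all $y<y'$ and $x<x'$,
$$f_{i,y}(x)f_{i,y'}(x')\ \ge\ f_{i,y}(x')f_{i,y'}(x). \tag{1}$$

The leading example is the Gaussian noise model of Piech et al. (2013). There $f_{i,y}=\mathcal N(y+b_i,1/\tau_i)$, with bias $b_i$ and reliability $\tau_i>0$.

**Assumption 2 (Anonymity).** Each pile is shuffled uniformly and independently. The grader sees only the resulting list of signals.

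A *strategy* is any randomized map from the list of signals to a list of real reports. It is *honest* if it applies one strictly increasing function to every signal.

### 2.3 Other primitives of our mechanism

**Rankings.** The mechanism sorts each pile by the reports and breaks ties uniformly at random. It uses only this ranking.

**Calibration.** Fix an integer $m\ge3$, and put
$$\varepsilon=\sqrt{(\ln m)/m},\qquad d=\lceil 2m\varepsilon\rceil .$$
Every pile contains $m$ *calibration probes* of each grade. Fix a grader $i$ and a grade $s\ge2$. Let $Q(a)$ be the fraction of her grade-$s$ calibration probes that have fewer than $a$ grade-$(s-1)$ calibration probes ranked below them. Define
$$B(0)=0,\qquad B(a)=\min\{1,\ Q(a+d)+d/m\}\quad(1\le a\le m+1).$$
The terms involving $d$ are a margin for sampling error.

**Definition 1 (Evidence function).** Let $C$ be the greatest convex minorant of $B$ on $\{0,\dots,m+1\}$. The evidence function of grader $i$ for grade $s$ is
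$$e_{i,s}(a)=(m+1)\,\big(C(a+1)-C(a)\big),\qquad a=0,\dots,m.$$

Since $C(0)=0$ and $C(m+1)=1$, this nondecreasing function has average $1$. It is also at least $1/m$, because $a\mapsto a/(m(m+1))$ is a convex minorant of $B$.

**Lineups.** For each $j\in NP_i$, the pile contains a separate set of *reference probes*, with $m$ of each grade $1,\dots,L-1$. Paper $j$ and its reference probes form a *lineup*. We write $R_{ij}(s)\in\{0,\dots,m\}$ for the number of grade-$(s-1)$ probes in this lineup that $i$ ranks below $j$.

**Regrading Requests.** We keep the regrading assumption of Chakraborty et al. (2024).

**Assumption 3.** Student $j$ requests a regrade exactly when $r_j<y_j$, and then receives $y_j$.

Her final grade is therefore $g_j=\max\{r_j,y_j\}$.

## 3 Incentives and Design Desiderata

**Individual Preferences.** A utility $u_i(\mathbf g,\mathbf t)$ is *competitive* if it is nondecreasing in $g_i,t_i$ and nonincreasing in $g_j,t_j$ for all $j\ne i$. Grading is costless. This class includes any reward that improves with class rank.

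The utility is *additive* if it is a sum over $j\ne i$ of competitive terms $u_{ij}(g_i,t_i,g_j,t_j)$. The linear utility
$$g_i+t_i-\sum_{j\ne i}w_{ij}(g_j+t_j)$$
is additive for any weights $w_{ij}\ge0$. So is the negative of the number of classmates who outscore $i$.

The following properties are *ex-post*. They must hold for every competitive utility, every vector of true grades, and all fixed reports of the other graders. Expectations are over the grader's own signals and shuffle, and the mechanism's coins.

**Definition 2 (Ex-Post Truthfulness (EPT)).** For every signal structure and almost every list of signals, every honest strategy maximizes the grader's conditional expected utility among all strategies.

**Definition 3 (Ex-Post Reliability Monotonicity (EPRM)).** An honest grader's expected utility under a structure $f$ is at least that under any structure obtained by garbling the signals of $f$.

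EPT makes bias irrelevant, because adding a constant to honest reports leaves them honest. EPT also implies EPRM, because garbling one's signals and then reporting honestly is a strategy. In the Gaussian model, lowering $\tau_i$ is a garbling.

## 4 The `PERC` mechanism

Let $\pi$ be a prior on the grades with full support. Let $\kappa>0$ be the cost of a regrade, relative to the cost of a wrong final grade. Define
$$\beta_s=\frac{\kappa\pi_s}{\pi_{s-1}},\qquad h(x)=\min\{1,\,x/3\}.$$

**Algorithm 1 (`PERC`).**

1. Give each grader one shuffled pile containing her calibration probes and her lineups. Collect the reports.
2. Compute every $e_{i,s}$ and $R_{ij}(s)$.
3. For each non-probe $j$ and each $s\ge2$, compute
$$\Lambda_{j,s}=\beta_s\prod_{i\in G(j)}e_{i,s}\big(R_{ij}(s)\big).$$
*Approve* grade $s$ for paper $j$ with probability $h(\Lambda_{j,s})$, using independent coins.
4. Let $r_j$ be the highest approved grade, or $1$ if none is approved. Process the regrading requests.
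5. Let $t_i$ be $-\alpha$ times the number of pairs of calibration probes in which $i$ ranks the strictly better paper lower. The designer may choose any $\alpha\ge0$.

In *shared* `PERC`, all lineups in a pile use the same reference probes. A pile then contains $m(2L-1)$ probes, however many non-probes it holds.

## 5 Properties of `PERC`

Assumptions 1–3 are in force in all our results.

**Theorem 1 (Truthfulness).** *For all $k\ge1$, $m\ge3$ and $\alpha\ge0$:*

*(a) `PERC` is EPT and EPRM.*

*(b) Shared `PERC` is EPT and EPRM for additive utilities.*

*(c) Suppose that $\alpha>0$, that $u_i$ is strictly increasing in $t_i$, and that the densities are positive and satisfy (1) strictly. Then under `PERC`, any ranking that inverts two unequal signals is strictly worse than honest ranking.*

The proof works for any positive $\beta_s$, so a mistaken prior does not harm incentives. It is given in Appendix A.1. Two forces drive it.

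- *In a lineup*, only approvals above $y_j$ affect the final grade. They depend only on comparisons of $j$ with probes that are at least as good as $j$. The grader wants $j$ below these probes. She does not know which paper is $j$, and her best attempt is to sort by signal.
- *In calibration*, ranking the probes better spreads out the evidence function while keeping its average at $1$. A paper that does not deserve grade $s$ is at least as likely to take a low rank as a high one. Since $h$ is concave, the spread makes an undeserved approval less likely.

The first-best rule for two grades is a threshold on the likelihood ratio, which is not concave. If her co-graders' evidence falls just short of that threshold, a competitive grader prefers to be uninformative. The next section measures the cost of removing this temptation.

## 6 Efficiency Under Competition

Fix a non-probe paper whose grade $y\sim\pi$ is independent of the other grades, and drop its index. The *loss* of a rule is
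$$\mathrm{Loss}=\Pr(r>y)+\kappa\Pr(r<y). \tag{2}$$
The first term is the probability of a wrong final grade. The second is the expected cost of regrading. The *first best*, $\mathrm{OPT}$, is the least loss of a rule that sees the paper's $k$ signals and knows the $k$ signal structures.

We evaluate `PERC` under honest play, where its two versions have the same loss. Let
$$\rho=\max_{s\ge2}\frac{\pi_1+\dots+\pi_{s-1}}{\pi_{s-1}}.$$
For pass/fail grading, $\rho=1$ under every prior. For a uniform prior, $\rho=L-1$.

**Theorem 2 (Approximation).** *For all signal structures,*
$$\mathrm{Loss}\le\rho\left(\frac43\,\mathrm{OPT}+9(1+\kappa)\,k\sqrt{\frac{\ln m}{m}}\right).$$

For Gaussian graders with high total reliability, the factor $\rho$ disappears on every scale.

**Corollary 1.** *Let $f_{i,y}=\mathcal N(y+b_i,1/\tau_i)$ and $T=\sum_i\tau_i$. There is a constant $c$, depending only on $\pi$ and $\kappa$, such that*
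$$\limsup_{m\to\infty}\mathrm{Loss}\le\left(\tfrac43+ce^{-T/2}\right)\mathrm{OPT}.$$

With many graders, $\mathrm{OPT}$ is typically exponentially small, and an additive error is too crude. The next bound is multiplicative. For $0<\lambda<1$, let
$$c_{i,s}(\lambda)=\int f_{i,s-1}^{1-\lambda}f_{i,s}^{\lambda},\qquad \delta_m(\lambda)=(12\varepsilon)^\lambda+(12\varepsilon)^{1-\lambda}+\frac4m .$$

**Theorem 3 (First-best exponent).** *For all signal structures,*
$$\mathrm{Loss}\le4\rho(1+\kappa)\,\max_{s\ge2}\ \inf_{0<\lambda<1}\ \prod_{i=1}^k\big(c_{i,s}(\lambda)+\delta_m(\lambda)\big). \tag{3}$$
*Suppose further that the panel consists of copies of a fixed finite list of structures. If $k\to\infty$ and $m\to\infty$, at any relative rates, then $\frac1k\ln\mathrm{Loss}$ and $\frac1k\ln\mathrm{OPT}$ have the same limit.*

In a balanced assignment, each grader has about $k$ non-probes. If $m\to\infty$ and $m=o(k)$, probes form a vanishing share of her pile in shared `PERC`. For additive utilities, the exponent is thus first-best even when the reading of probes is counted as work.

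We now show that $4/3$ cannot be improved. Consider any mechanism that computes $r$ from the graders' messages and the probes' grades. It may use any number of probes, any message space, any lottery and any performance scores. It prescribes to each grader a strategy that depends on her own signal structure, so it may ask her to declare that structure. Call it *incentive compatible* if the prescribed strategies are an equilibrium for all structures, true grades and competitive utilities. Every EPT mechanism has this property.

**Theorem 4 (Optimality).**

*(a) Fix $L\ge2$, $k\ge2$, $\pi$, $\kappa$ and $c<4/3$. There are two profiles of signal structures such that every incentive-compatible mechanism has $\mathrm{Loss}\ge c\cdot\mathrm{OPT}>0$ on at least one of them.*

*(b) Let $L=3$, $\pi=(1-2\eta,\eta,\eta)$ and $\kappa=\eta^{-1/2}$, where $0<\eta<1/2$. The same conclusion holds for every $k\ge1$ with $c=(1-\eta)/(3\sqrt\eta)$.*

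*Proof.* Graders who are not mentioned receive constant signals. All structures below satisfy (1). In each profile two grades have overlapping signal distributions, so $\mathrm{OPT}>0$.

(a) Choose $q\in(0,1/2)$ so small that $\theta=2q\pi_1/(\kappa\pi_2)<1$. Grader 1's signal equals the true grade, except that a paper of grade $2$ gives signal $1$ with probability $\theta$. The profiles differ only in grader 2.

- In profile I, her signal is constant.
- In profile II, her signal is $1$ if $y\ge2$. If $y=1$, it is $1$ with probability $q$ and $0$ otherwise.

Following grader 1 shows that $\mathrm{OPT}^{\rm I}\le\kappa\pi_2\theta=2q\pi_1$. Doing the same, but assigning grade $2$ when both signals are $1$, shows that $\mathrm{OPT}^{\rm II}\le q\pi_1$.

Let $z$ be the probability of $r\ge2$ in profile I, given that grader 1's signal on the paper is $1$. Let $z'$ be this probability in profile II, given that both signals on the paper are $1$. Given these signals, the outcome is independent of $y$.

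In profile II, let $y=1$ and let grader 2 have utility $-\mathbf 1\{g\ge2\}$. She can ignore her signals and play as in profile I. Incentive compatibility therefore gives $qz'\le z$. Hence
$$\frac{\mathrm{Loss}^{\rm I}}{\mathrm{OPT}^{\rm I}}\ge\frac{z+2q(1-z)}{2q}\ge1+\frac{(1-2q)z'}2,\qquad \frac{\mathrm{Loss}^{\rm II}}{\mathrm{OPT}^{\rm II}}\ge\frac{qz'+2q(1-z')}{q}=2-z'.$$
If $z'\le2/3$, the second ratio is at least $4/3$. Otherwise the first is at least $4/3-2q/3$, which exceeds $c$ for small $q$.

(b) In profile I, all signals are constant. Let $z=\Pr(r=3)$. Then $\mathrm{Loss}^{\rm I}\ge(1-\eta)z$, while always assigning grade $1$ gives $\mathrm{OPT}^{\rm I}\le2\sqrt\eta$.

In profile II, grader 1 observes $\mathbf 1\{y\ge2\}$. Assigning grade $3$ on signal $1$, and grade $1$ otherwise, gives $\mathrm{OPT}^{\rm II}\le\eta$. Incentive compatibility at $y=2$, for the utility $-\mathbf 1\{g=3\}$, gives
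$$\Pr(r=3\mid y=3)=\Pr(r=3\mid y=2)\le z.$$
So $\mathrm{Loss}^{\rm II}\ge\sqrt\eta\,(1-z)$. Use profile I if $z\ge2/3$, and profile II otherwise. $\blacksquare$

The two profiles do not depend on the number of probes. Theorems 2 and 4(a) therefore show that, as probes become plentiful, the price of competition in pass/fail grading with $k\ge2$ graders is exactly $4/3$.

## 7 Conclusion

On a finite scale, and under Assumptions 1–3, `PERC` makes honest reporting dominant for every competitive grader. With many probes, competition costs a factor of exactly $4/3$ for pass/fail grading. It costs nothing in the error exponent on any finite scale.

Several questions remain. We have not determined the best factor for three or more grades and general signals. Our accuracy bounds need many probes, although the incentive guarantee holds for every $m\ge3$. Real-valued scores, costly effort and collusion are outside our results.

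## Appendix A: Omitted Proofs

### A.1 Proof of Theorem 1

We begin with two lemmas about one group of papers in grader $i$'s pile. The group occupies a known set of positions, and position $v$ carries signal $x_v$. Given the signals, an assignment $\sigma$ of the papers to these positions has probability
$$P(\sigma)\ \propto\ \prod_p f_{i,y_p}(x_{\sigma(p)}).$$
By (1), these probabilities have the following property.

> $(\ast)$ Suppose $y_p\le y_q$ and $x_{\sigma(p)}\le x_{\sigma(q)}$, and let $\sigma'$ exchange the positions of $p$ and $q$. Then $P(\sigma)\ge P(\sigma')$, with equality if $y_p=y_q$.

A ranking of the positions is *honest* if signals are nondecreasing from bottom to top. A ranking and an assignment together determine an order of the papers. A *correction* of an order exchanges two adjacent papers of different grades so that the worse paper ends up lower.

**Lemma 1.** *Let $F$ be a function of the order of the papers that no correction decreases. Then every honest ranking maximizes $\mathbb E F$.*

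*Proof.* Any ranking can be turned into a given honest ranking by adjacent exchanges. Each one moves a position $v$ from just above a position $w$ to just below it, where $x_v\le x_w$.

For one such exchange, pair the assignments that differ only by swapping the papers at $v$ and $w$. In a pair $\{\sigma,\sigma'\}$, let $\sigma$ put $p$ at $v$ and $q$ at $w$, where $y_p\le y_q$. Only two orders arise from this pair. Write $F^+$ for the value of $F$ when $p$ is just below $q$, and $F^-$ for its value when $p$ is just above $q$. The pair's contribution to $\mathbb EF$ changes by
$$\big(P(\sigma)-P(\sigma')\big)\big(F^+-F^-\big). \tag{4}$$
If $y_p=y_q$, the first factor is zero. Otherwise both factors are nonnegative. $\blacksquare$

**Lemma 2.** *Let the lineup of paper $j$ be ranked honestly, and let $s>y_j$. Let $\varphi\ge0$ be a coordinatewise nonincreasing function of $(R_{ij}(2),\dots,R_{ij}(L))$. Then*
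$$w_a=\mathbb E\big[\varphi\,\mathbf 1\{R_{ij}(s)=a\}\big]$$
*is nonincreasing in $a\in\{0,\dots,m\}$.*

*Proof.* Take an assignment with $R_{ij}(s)=a+1$. Exchange $j$ with the nearest grade-$(s-1)$ probe below it. The new assignment has $R_{ij}(s)=a$. No coordinate of $R_{ij}$ has increased, so $\varphi$ has not decreased. Since $y_j\le s-1$, the probability has not decreased either, by $(\ast)$.

This map is injective, because exchanging $j$ with the nearest grade-$(s-1)$ probe above it undoes the change. Summing over assignments gives $w_{a+1}\le w_a$. $\blacksquare$

We prove the theorem in four steps. Fix the true grades, the other graders' rankings, and grader $i$'s signals. Condition also on which positions hold the calibration probes and which hold each lineup. The assignments within these groups are then independent, and each has the distribution described above.

Any strategy yields a mixture of rankings of the positions. It therefore suffices to show that ranking every group honestly is optimal under this conditioning.

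**Step 1: The dependence of utility on the approval probabilities.** Grader $i$ affects only $t_i$ and the numbers $h_{j,s}=h(\Lambda_{j,s})$ for $j\in NP_i$. Let $W$ be her utility averaged over the coins, viewed as a function of these quantities. It is nondecreasing in $t_i$ and affine in each $h_{j,s}$.

Let $g'$ be the final grade that $j$ would receive if $s$ were not approved. The slope of $W$ in $h_{j,s}$ is $-\omega_{j,s}$, where
$$\omega_{j,s}=\mathbb E\Big[u_i\big|_{g_j=g'}-u_i\big|_{g_j=\max\{g',s\}}\Big].$$
With the other arguments of $u_i$ fixed, the bracket is nonnegative, nonincreasing in $g'$, and zero for $g'\ge s$. The coins are independent and $g'\ge y_j$. Hence:

1. $\omega_{j,s}\ge0$;
2. $\omega_{j,s}=0$ if $s\le y_j$;
3. $\omega_{j,s}$ is nonincreasing in $h_{j,s'}$ for every $s'\ne s$.

**Step 2: Honest ranking is optimal in each lineup.** Fix the orders of all other groups, and consider a correction in the lineup of $j$.

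- If it exchanges two probes, nothing changes.
- If it moves $j$ above a probe of grade $z<y_j$, only $h_{j,z+1}$ can change. This leaves $W$ unchanged, because $z+1\le y_j$.
- If it moves $j$ below a probe of grade $z>y_j$, then $h_{j,z+1}$ weakly falls and $W$ weakly rises.

By Lemma 1 and the independence of the groups, we can make the lineups honest one at a time without lowering expected utility.

**Step 3: Honest ranking is optimal in calibration.** Let all lineups be ranked honestly. Let $F$ be the expectation of $W$ over the lineups, as a function of the order of the calibration probes. By Lemma 1, it suffices to show that no correction decreases $F$.

A correction raises $t_i$ by $\alpha$, which weakly raises $W$. If the two grades involved are not consecutive, nothing else changes. Suppose they are $s-1$ and $s$. Then $Q$, $B$ and $C$ for grade $s$ weakly fall at every point, and the other evidence functions are unchanged. Write $(C,e)$ and $(C',e')$ for the old and new functions. We have $C'\le C$, with equality at $0$ and $m+1$.

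Replace $e$ by $e'$ for one paper $j\in NP_i$ at a time. If $s\le y_j$, this does not affect $W$. Otherwise, condition on the other lineups. Write $R=R_{ij}(s)$ and $\Lambda_{j,s}=Ke(R)$, where $K>0$ is fixed by the co-graders' reports. Let $h'_+$ be the right derivative of $h$. By concavity, the change in $W$ is
$$-\omega_{j,s}\big[h(Ke'(R))-h(Ke(R))\big]\ \ge\ -\varphi\,\big[e'(R)-e(R)\big],\qquad \varphi=\omega_{j,s}\,K\,h'_+(Ke(R)).$$
The evidence functions are nondecreasing, and $h'_+$ is nonnegative and nonincreasing. Together with Step 1, this shows that $\varphi$ satisfies the conditions of Lemma 2. Summation by parts now gives
$$\mathbb E\big[\varphi\,(e'(R)-e(R))\big]=(m+1)\sum_{a=1}^m(w_{a-1}-w_a)\big(C'(a)-C(a)\big)\le0 .$$
So no replacement lowers $\mathbb EW$. This proves EPT. EPRM follows as noted in Section 3, which proves (a).

**Step 4: Shared probes and strictness.** For (b), consider one term $u_{ij}$. It depends on $i$'s reports only through the order of the calibration probes and, if $j\in NP_i$, the order of $j$'s lineup. Apply Steps 1–3 to this term, treating the other non-probes as a further group whose order is irrelevant. Honest ranking maximizes the expectation of each term, and hence of their sum.

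For (c), take two positions with unequal signals that are ranked in the wrong order. With positive conditional probability, both hold calibration probes. In that event, the sorting in Lemma 1 must exchange them at some step. For papers of different grades, both factors in (4) are then strictly positive. In every other event, honest ranking is still weakly better. $\blacksquare$

### A.2 Proof of Theorem 2

Fix an honest grader $i$ and a grade $s\ge2$. Abbreviate $f_0=f_{i,s-1}$, $f_1=f_{i,s}$, $e=e_{i,s}$ and $R=R_{ij}(s)$. Under honest play, $R$ is independent of $e$. Write $\mathbb E_0$ and $\mathbb E_1$ for expectation over the lineup, with $e$ fixed, when the paper has grade $s-1$ and $s$ respectively. Under $\mathbb E_0$, the rank $R$ is uniform on $\{0,\dots,m\}$.

**Lemma 3.** *With probability at least $1-4/m^2$, the function $e$ has both of the following properties.*

*(i) For every nonincreasing $\psi:(0,\infty)\to\mathbb R$,*
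$$\mathbb E_1\,\psi(e(R))\le\mathbb E_0\big[e(R)\,\psi(e(R))\big].$$

*(ii) For all $q_0,q_1\ge0$,*
$$\mathbb E_0\min\{q_0,\ q_1e(R)\}\le\int\min\{q_0f_0,\ q_1f_1\}+6\varepsilon(q_0+q_1).$$

*Proof.* Let $P_0,P_1$ be the laws with densities $f_0,f_1$. Implement tie-breaking by an independent uniform $\xi\in(0,1)$ for each paper. Give a paper with signal $x$ the value
$$U=P_0\big((-\infty,x)\big)+\xi\,P_0(\{x\}).$$
For grade $s-1$, this value is uniform on $(0,1)$. Almost surely, the values decide every comparison involving a paper of grade $s-1$. Let $H(v)=\Pr(U<v)$ for a paper of grade $s$.

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) says that the empirical distribution function of $m$ i.i.d. draws is uniformly within $\varepsilon$ of the true one, except with probability at most $2\exp(-2m\varepsilon^2)=2/m^2$. Call the calibration *good* if this holds for the values of both grades. We show that a good calibration satisfies (i) and (ii).

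A grade-$s$ calibration probe with value $U$ then has between $m(U-\varepsilon)$ and $m(U+\varepsilon)$ grade-$(s-1)$ calibration probes below it. Therefore
$$H(a/m-\varepsilon)-\varepsilon\le Q(a)\le H(a/m+\varepsilon)+\varepsilon .$$
Since $1/m\le\varepsilon$, we have $2\varepsilon\le d/m\le3\varepsilon$. So, for $1\le a\le m+1$,
$$\min\{1,\ H(a/m+\varepsilon)+\varepsilon\}\le B(a)\le H(a/m+4\varepsilon)+4\varepsilon . \tag{5}$$

(i) Given the paper's value $U$, the rank $R$ is $\mathrm{Binomial}(m,U)$. Hoeffding's inequality (1963) gives $\Pr(R\le m(U-\varepsilon)\mid U)\le\exp(-2m\varepsilon^2)\le\varepsilon$. By (5),
$$\Pr\nolimits_1(R<a)\le\min\{1,\ H(a/m+\varepsilon)+\varepsilon\}\le B(a).$$
Put $\psi_a=\psi(e(a))$. Summation by parts gives
$$\mathbb E_1\psi(e(R))-\mathbb E_0\big[e(R)\psi(e(R))\big]=\sum_{a=1}^m(\psi_{a-1}-\psi_a)\big(\Pr\nolimits_1(R<a)-C(a)\big).$$
The first factor is nonnegative, and is zero unless $C$ has a kink at $a$. At a kink, the greatest convex minorant satisfies $C(a)=B(a)$. So every term is nonpositive.

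(ii) Let $I$ be the set of $x$ for which some $x'\ge x$ has $q_1f_1(x')<q_0f_0(x')$. This set is closed downwards. We have $q_1f_1\ge q_0f_0$ outside $I$, and (1) gives $q_1f_1\le q_0f_0$ on $I$. Let $v=P_0(I)$. A signal outside $I$ has $U\ge v$, so $H(v)\le P_1(I)$. Hence
$$q_0(1-v)+q_1H(v)\le\int\min\{q_0f_0,\ q_1f_1\}.$$
Take $a=\max\{0,\lfloor m(v-4\varepsilon)\rfloor\}$. Then $C(a)\le H(v)+4\varepsilon$, by (5) if $a\ge1$ and trivially if $a=0$. Also $a/(m+1)\ge v-4\varepsilon-2/m\ge v-6\varepsilon$. Bounding the minimum by $q_0$ when $R\ge a$, and by $q_1e(R)$ when $R<a$, gives
$$\mathbb E_0\min\{q_0,q_1e(R)\}\le q_0\Big(1-\frac a{m+1}\Big)+q_1C(a).$$
These inequalities together prove (ii). $\blacksquare$

**Step 1: Reduction to adjacent grades.** For $s\ge2$, define
$$a_s=\Pr(s\text{ is approved}\mid y=s-1),\qquad \bar a_s=\Pr(s\text{ is not approved}\mid y=s),$$
$$\ell_s=\pi_{s-1}a_s+\kappa\pi_s\bar a_s,\qquad \mathrm{OPT}_s=\int\min\Big\{\pi_{s-1}\prod_if_{i,s-1},\ \kappa\pi_s\prod_if_{i,s}\Big\}.$$
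The loss (2) of any rule equals
$$\sum_{s\ge2}\big[\pi_{s-1}\Pr(r\ge s\mid y=s-1)+\kappa\pi_s\Pr(r<s\mid y=s)\big].$$
The $s$-th bracket is at least $\mathrm{OPT}_s$, so
$$\mathrm{OPT}\ge\sum_s\mathrm{OPT}_s. \tag{6}$$

Under `PERC`, over-grading requires an approval above $y$, and under-grading requires that $y$ is not approved. Thus
$$\mathrm{Loss}\le\sum_s\ell_s+\sum_s\sum_{z\le s-2}\pi_z\Pr(s\text{ is approved}\mid y=z). \tag{7}$$
The approval probability is nondecreasing in each of the paper's signals. By (1), the signals are stochastically increasing in the grade. So each probability in the double sum is at most $a_s$, and
$$\mathrm{Loss}\le\rho\sum_s\ell_s. \tag{8}$$

**Step 2: The factor $4/3$.** Fix $s$, and write $p_0=\pi_{s-1}$, $p_1=\kappa\pi_s$ and $E_i=e_{i,s}(R_{ij}(s))$. Then $\Lambda=(p_1/p_0)\prod_iE_i$. Condition on the calibrations, and suppose all $k$ of them are good.

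The function $1-h(\Lambda)$ is nonincreasing in each $E_i$. Applying Lemma 3(i) to one grader at a time gives
$$p_1\mathbb E_1[1-h(\Lambda)]\le p_0\,\mathbb E_0\big[\Lambda(1-h(\Lambda))\big].$$
The expression $h(x)+x(1-h(x))$ equals $(4x-x^2)/3$ for $x\le3$, and equals $1$ for $x\ge3$. In both cases it is at most $\frac43\min\{1,x\}$. The conditional value of $\ell_s$ is therefore at most
$$\tfrac43\,\mathbb E_0\min\Big\{p_0,\ p_1\prod_iE_i\Big\}. \tag{9}$$

**Step 3: Comparison with the first best.** The expectation in (9) has the same form as $\mathrm{OPT}_s$. In it, grader $i$'s two densities are replaced by the probability mass functions $1/(m+1)$ and $e_{i,s}(\cdot)/(m+1)$.

Restore the true densities one grader at a time. At each step, fix the other coordinates. Apply Lemma 3(ii), taking $q_0$ and $q_1$ to be $p_0$ and $p_1$ times the corresponding products of the other densities. Integrating over those coordinates shows that the step adds at most $6\varepsilon(p_0+p_1)$.

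Some calibration fails to be good with probability at most $4k/m^2\le k\varepsilon$. In that case the conditional value of $\ell_s$ is at most $p_0+p_1$. Altogether,
$$\ell_s\le\tfrac43\mathrm{OPT}_s+9k\varepsilon(\pi_{s-1}+\kappa\pi_s). \tag{10}$$
Sum over $s$, and use (6), (8) and $\sum_s(\pi_{s-1}+\kappa\pi_s)\le1+\kappa$. $\blacksquare$

### A.3 Proof of Corollary 1

By (6) and (10), the first sum in (7) has limit superior at most $\frac43\mathrm{OPT}$. It remains to bound the double sum.

For a Gaussian grader, $H(v)=\Phi(\Phi^{-1}(v)-\sqrt{\tau_i})$ on $(0,1)$. The function $H$ is continuous on $\mathbb R$, convex on $[0,1]$, and continuously differentiable on $(0,1)$. At a paper with signal $x$, we have $H'(U)=f_{i,s}(x)/f_{i,s-1}(x)$.

By (5), $\max_a|B(a)-H(a/(m+1))|\to0$, uniformly over good calibrations. Since $H$ is convex on $[0,1]$, the same holds with $C$ in place of $B$. When convex functions converge to a differentiable function, their slopes converge uniformly on compact subsets of the interior. Also $R/m\to U\in(0,1)$ in probability, whatever the paper's grade. Hence $e_{i,s}(R)$ converges in probability to the true likelihood ratio.

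Under grade $z$, that ratio has mean $\exp(-(s-1-z)\tau_i)$. The function $h$ is bounded and continuous, and $h(x)\le x$. So for $z\le s-2$,
$$\lim_{m\to\infty}\Pr(s\text{ is approved}\mid y=z)\le\beta_s\exp(-T).$$
Finally,
$$\mathrm{OPT}\ge\mathrm{OPT}_2\ge2\min\{\pi_1,\kappa\pi_2\}\,\Phi(-\sqrt T/2),$$
and $\Phi(-\sqrt T/2)\exp(T/2)$ is bounded away from zero for $T\ge0$. The limit of the double sum is thus at most $c\exp(-T/2)\,\mathrm{OPT}$. $\blacksquare$

### A.4 Proof of Theorem 3

We keep the notation of Appendix A.2, and fix $s$ and $\lambda$.

**Step 1: One grader.** For $x,z\ge0$, direct integration gives
$$x^\lambda z^{1-\lambda}=\lambda(1-\lambda)\int_0^\infty\min\{x,qz\}\,q^{\lambda-2}\,dq. \tag{11}$$
For a good calibration, Lemma 3(ii) and $\mathbb E_0e(R)=1$ give
$$\mathbb E_0\min\{q,e(R)\}-\int\min\{qf_0,f_1\}\le\min\{q,\,1,\,6\varepsilon(1+q)\}\le\min\{12\varepsilon,q\}+\min\{1,12\varepsilon q\}.$$
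Integrate this as in (11), and apply Lemma 3(i) with $\psi(x)=x^{\lambda-1}$. We obtain
$$\mathbb E_1e(R)^{\lambda-1}\le\mathbb E_0e(R)^\lambda\le c_{i,s}(\lambda)+(12\varepsilon)^\lambda+(12\varepsilon)^{1-\lambda}.$$
For any calibration, both expectations are at most $m$, because $e\ge1/m$ and $\mathbb E_0e(R)=1$. A calibration is not good with probability at most $4/m^2$. After averaging over calibrations, both expectations are at most $c_{i,s}(\lambda)+\delta_m(\lambda)$.

**Step 2: All graders.** For $x>0$, we have $h(x)\le x^\lambda$ and $1-h(x)\le3x^{\lambda-1}$. Independence across graders gives
$$\ell_s\le4\,p_0^{1-\lambda}p_1^\lambda\prod_i\big(c_{i,s}(\lambda)+\delta_m(\lambda)\big).$$
Use $p_0^{1-\lambda}p_1^\lambda\le p_0+p_1$, optimize $\lambda$ separately for each $s$, and apply (8). This proves (3).

**Step 3: The exponent.** We use Chernoff's theorem (Chernoff, 1952; see also Nussbaum and Szkoła, 2009). For probability densities $\phi_0,\phi_1$ and constants $p_0,p_1>0$, it states that
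$$\lim_{\nu\to\infty}\frac1\nu\ln\int\min\{p_0\phi_0^{\otimes\nu},\ p_1\phi_1^{\otimes\nu}\}=\ln\inf_{0<\lambda<1}\int\phi_0^{1-\lambda}\phi_1^\lambda .$$
Let the panel consist of $\nu$ copies of the fixed list, and put
$$J=\max_s\ \ln\inf_{0<\lambda<1}\prod_{i\in\text{list}}c_{i,s}(\lambda)\ \in[-\infty,0].$$
Apply Chernoff's theorem to the joint signal of one copy. With (6), this gives $\liminf\frac1\nu\ln\mathrm{OPT}\ge J$.

For each fixed $\lambda$, we have $\delta_m(\lambda)\to0$. So (3) gives $\limsup\frac1\nu\ln\mathrm{Loss}\le J$.

Under honest play, `PERC` is a randomized rule of the paper's $k$ signals, so $\mathrm{OPT}\le\mathrm{Loss}$. Both limits therefore equal $J$. Since $k/\nu$ is constant, the theorem follows. $\blacksquare$
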